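\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\df}{\operatorname{df}}

\begin{document}

\title{Uniform convergence of the functional singular value decomposition after a change of variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The functional singular value decomposition (FSVD) of a continuous bivariate function converges in $L^2$, but in general not uniformly. We show that an arbitrarily small monotone warping of the two axes makes it converge uniformly, provided the function has uniform approximations of rank $n$ with error $o(n^{-1/2})$. This covers every continuous function whose modulus of continuity in just one variable is $o(\delta^{1/2})$. The threshold is exact: all warpings fail for an explicit function that is H\"older continuous of order $1/2$ in both variables. We also obtain optimal rates in terms of the low-rank approximation errors, and a necessary and sufficient condition for convergence of Mercer type after warping.
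\end{abstract}

\section{Introduction}

The mean $\mu(s,t)$ of a bivariate stochastic process is often summarized by a few terms of its singular value decomposition $\sum_k\sigma_k\phi_k(s)\psi_k(t)$. Such summaries are read point by point, so it matters whether the series converges uniformly. Theorem 1 of Gervini (2012) gives convergence in $L^2$. For continuous $\mu$ it also identifies the sum at every point, but only under the assumption that the series converges absolutely and uniformly. That assumption is hard to check, and it can fail.

The known ways of removing it use smoothness in both variables. A theorem of Hammerstein (1923) gives uniform convergence for kernels that are Lipschitz in each variable. Under weaker conditions, Smithies (1938) and Jeong and Townsend (2024) prove convergence almost everywhere. The latter paper reviews the subject and gives examples of divergence. Smoothness in one variable is not enough: when $\mu$ is continuous and Lipschitz in $s$, even the individual terms of the series may fail to be uniformly bounded (Section \ref{sec:examples}).

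The decomposition depends, however, on the scales in which $s$ and $t$ are measured. For Fourier series, a theorem of P\'al (1914) and Bohr (1935) says that a monotone change of variable gives any real continuous periodic function a uniformly convergent expansion. In this paper we ask the same question for the FSVD, where the change of variables also alters the orthonormal systems. We show that the analogue of the Bohr--P\'al theorem holds as soon as $\mu$ has modulus of continuity $o(\delta^{1/2})$ in one variable, with only continuity in the other. It is false for modulus $O(\delta^{1/2})$, even in both variables. The positive result comes from an error bound, with an absolute constant, that requires no smoothness at all.

Our construction uses determinant maximization, an idea from optimal design (Kiefer and Wolfowitz, 1960) and from skeleton approximation of matrices (Goreinov and Tyrtyshnikov, 2011; Osinsky and Zamarashkin, 2018). Recent uniform-norm results of this kind include Neumayer and Ullrich (2026) and Ullrich (2026). The latter bounds the error of a pseudo-skeleton approximation by a factor of order $n$ times a Hilbert number of the matrix. In skeleton approximation the rows and columns are selected anew for each rank. Here one pair of nonatomic measures must serve all ranks at once, and the approximants must be the partial sums of one singular value decomposition. Our counterexample builds on Grothendieck (1955), Enflo (1973) and Davie (1973), as explained after Theorem \ref{thm:counter}.

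Section \ref{sec:main} states the convergence theorems, and Section \ref{sec:weights} constructs the change of variables. Section \ref{sec:examples} contains the examples that show sharpness. The theorems are proved in the Appendix.

\section{The warped singular value decomposition\label{sec:main}}

Let $\mu$ be a real continuous function on $[0,1]^2$, and let $P$ and $Q$ be finite Borel measures with support $[0,1]$. The FSVD of $\mu$ in $L^2(P\times Q)$ is
\[
\mu=\sum_{k\ge1}d_k,\qquad d_k(s,t)=\sigma_k\phi_k(s)\psi_k(t),
\]
where $\sigma_1\ge\sigma_2\ge\dots>0$, and $\{\phi_k\}$ and $\{\psi_k\}$ are orthonormal in $L^2(P)$ and $L^2(Q)$. (In Gervini's notation, $\sigma_k=\lambda_k^{1/2}$.) We use the continuous versions of the singular functions, which satisfy
\begin{equation}\label{eq:singular}
\sigma_k\phi_k(s)=\int\mu(s,t)\psi_k(t)\,dQ(t),\qquad
\sigma_k\psi_k(t)=\int\mu(s,t)\phi_k(s)\,dP(s)
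\end{equation}
everywhere. We write $\mu^{(p)}=d_1+\dots+d_p$. When singular values are repeated, our results hold for every choice of singular functions.

A \emph{warping} is a pair $h=(h_1,h_2)$ of increasing homeomorphisms of $[0,1]$. We put $\mu_h(s,t)=\mu(h_1(s),h_2(t))$, and the FSVD of $\mu_h$ always refers to Lebesgue measure. Warping is the same as reweighting. Indeed, if $P$ and $Q$ are nonatomic with full support, the inverses of their normalized distribution functions form a warping $h$, and every warping arises in this way. The terms of the FSVD of $\mu_h$ are then $d_k(h_1(s),h_2(t))$, so the uniform errors are the same in both descriptions.

The rank of a function $L(s,t)$ is the dimension of the span of its sections $L(\cdot,t)$. Define
\[
a_n(\mu)=\inf\{\|\mu-L\|_\infty: L\text{ is continuous and has rank at most }n\}.
\]
These numbers do not change under warping. If $\mu$ has finite rank, its FSVD is a finite sum. Otherwise $a_n(\mu)>0$ for all $n$, because the vanishing of all minors of order $n+1$ is preserved by uniform limits.

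\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $\mu$ be continuous and of infinite rank, and let $q\ge0$ be an integer. Then there is a warping $h$, with $|h_i(x)-x|\le3\cdot2^{-q}$ for all $x$ and $i=1,2$, such that the FSVD $\sum_kd_k$ of $\mu_h$ satisfies, for every $p\ge14\cdot4^q$,
\begin{align}
\|\mu_h-\mu_h^{(p)}\|_\infty&\le C\sup_{n\ge p/56}\sqrt n\,a_n(\mu),\label{eq:uniform}\\
\Big\|\sum_{k>p}|d_k|\Big\|_\infty&\le C\sum_{n\ge p/224}\frac{a_n(\mu)}{\sqrt n}.\label{eq:absolute}
\end{align}
Moreover,
\begin{equation}\label{eq:liminf}
\liminf_{p\to\infty}\|\mu_h-\mu_h^{(p)}\|_\infty\le C\liminf_{n\to\infty}\sqrt n\,a_n(\mu).
\end{equation}
\end{theorem}

In particular, the series converges uniformly to $\mu_h$ when $a_n(\mu)=o(n^{-1/2})$. This is easy to verify. Let
\[
\omega_1(\delta)=\sup\{|\mu(s,t)-\mu(s',t)|:|s-s'|\le\delta,\ t\in[0,1]\}.
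\]
Piecewise linear interpolation in $s$ shows that
\begin{equation}\label{eq:jackson}
a_{n+1}(\mu)\le\omega_1(1/n),
\end{equation}
which gives the following consequence.

\begin{corollary}\label{cor:holder}
Let $\mu$ be continuous. If $\omega_1(\delta)=o(\delta^{1/2})$, there are warpings $h$ arbitrarily close to the identity for which the FSVD of $\mu_h$ converges uniformly to $\mu_h$. If $\omega_1(\delta)=O(\delta^\alpha)$ with $1/2<\alpha\le1$, they can be chosen so that also $\|\sum_{k>p}|d_k|\|_\infty=O(p^{1/2-\alpha})$.
\end{corollary}

For a positive definite kernel, Mercer's theorem gives a stronger property: the series $\sum_k\sigma_k\phi_k^2$ converges uniformly. The next theorem determines exactly when warping can achieve this for a general kernel.

\begin{theorem}\label{thm:mercer}
For a continuous $\mu$, the following are equivalent.
\begin{enumerate}
\item[(i)] There are continuous maps $\xi$ and $\eta$ from $[0,1]$ into a real Hilbert space such that $\mu(s,t)=\langle\xi(s),\eta(t)\rangle$.
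\item[(ii)] For some warping $h$, the series $\sum_k\sigma_k\phi_k^2$ and $\sum_k\sigma_k\psi_k^2$ associated with $\mu_h$ converge uniformly.
\end{enumerate}
When they hold, $h_1$, $h_2$ and their inverses can be taken absolutely continuous. For any warping as in (ii), the FSVD converges to $\mu_h$ absolutely and uniformly.
\end{theorem}

Theorem \ref{thm:mercer} is a continuous counterpart of the known fact that the Hilbert space factorization norm of a matrix is its largest weighted trace norm (see Lee et al., 2008). The new points are the uniform convergence and the absolute continuity of the weights.

Condition (i) holds whenever $\mu=\sum_kf_k(s)g_k(t)$ with continuous factors and $\sum_k\|f_k\|_\infty\|g_k\|_\infty<\infty$. It also holds whenever $\sum_na_n(\mu)/\sqrt n<\infty$. To see this, recall John's theorem that an $n$-dimensional normed space is $\sqrt n$-isomorphic to Euclidean space. Applied to the span of the sections, it represents a continuous $L$ of rank $n$ as in (i), with $\|\xi\|^2$ and $\|\eta\|^2$ at most $\sqrt n\|L\|_\infty$. Apply this to the successive differences of near-best approximations of ranks $4^j$, and take the orthogonal sum. Thus for H\"older order above $1/2$ in one variable, integrable weight functions already give absolute and uniform convergence.

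\section{Choice of the weights\label{sec:weights}}

We now construct the measures for Theorem \ref{thm:main}. We first place masses
\[
w_i=\frac1{i(i+1)},\qquad i\ge1,\qquad\text{so that}\quad\sum_{i\ge n}w_i=\frac1n,
\]
at points chosen by a design criterion that involves all ranks. Then we spread each mass over a very thin Cantor set. The construction uses compactness and produces singular measures, so it proves existence and is not a numerical method.

For $j\ge0$ put
\[
n_j=4^j,\qquad\varepsilon_j=2a_{n_j}(\mu),\qquad\tau_j=\varepsilon_jn_j^{-3/2},\qquad\zeta_j=\frac{\varepsilon_j}{3n_j^2}.
\]
The thresholds $\tau_j$ decrease strictly to zero. Fix a continuous $L_j$ of rank at most $n_j$ with $\|\mu-L_j\|_\infty\le\varepsilon_j$. Choose integers $1\le m_0<m_1<\cdots$ so that, with $\delta_j=2^{-m_j}$,
\begin{equation}\label{eq:osc}
|\mu(s,t)-\mu(s',t')|\le\zeta_j\quad\text{if }|s-s'|\le\delta_j\text{ and }|t-t'|\le\delta_j.
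\end{equation}
Note that $m_j>j$ and $\sum_{k>j}\delta_k\le\delta_j$. Let $G_l=2^{-l}\mathbb Z\cap[0,1)$ and
\[
Z_j=\Big\{d+\sum_{k=1}^je_k\delta_k:d\in G_j,\ e_k\in\{0,1\}\Big\}\cap[0,1].
\]
The set $Z_j$ has at most $n_j$ points. So the functions $L_j(\cdot,t)$, $t\in[0,1]$, and $\mu(\cdot,z)$, $z\in Z_j$, form a bounded subset of a space of continuous functions of dimension at most $2n_j$. Multiplying a basis of this space by a large constant, we obtain a continuous $\beta_j:[0,1]\to\mathbb R^{2n_j}$ such that
\begin{equation}\label{eq:beta}
\text{each of these functions equals }\langle c,\beta_j(\cdot)\rangle\text{ for some }c\text{ with }\|c\|_2\le\zeta_j.
\end{equation}

Put $l(i)=m_j$ for $n_j\le i<n_{j+1}$. A \emph{design} is a pair of sequences $(s_i)_{i\ge1}$ and $(t_i)_{i\ge1}$ with $s_i,t_i\in G_{l(i)}$. The designs form a compact metrizable space in the product topology. Given a design, define
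\[
X_j(s)=\Big(\big(\tau_j^{-1}\sqrt{w_k}\,\mu(s,t_k)\big)_{k\ge1},\ \beta_j(s)\Big)\in\ell^2\oplus\mathbb R^{2n_j},
\]
and let $A_j$ be the matrix with rows $\sqrt{w_i}X_j(s_i)$, $i\ge n_j$. Let $A_j'$ be obtained by the same construction, including the choice of $\beta_j$, with the two variables exchanged. By dominated convergence, both matrices depend continuously on the design in the Hilbert--Schmidt norm. With $D(A)=\log\det(I+A^*A)$, the criterion is
\[
F_J=\sum_{j=0}^J2^{-j}\{D(A_j)+D(A_j')\}.
\]
For each $J$ choose a design that maximizes $F_J$. The design we use is the limit of a convergent subsequence of these maximizers.

For $d\in G_l$, let $\kappa(l,d)$ be the law of $d+\sum_{k>l}e_k\delta_k$, where the $e_k$ are independent and uniform on $\{0,1\}$. This is a probability measure on $[d,d+2^{-l}]$. It is nonatomic, because a number has at most two binary expansions. For every $j\ge0$:
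\begin{enumerate}
\item[(K1)] if $l\ge j$, then $\kappa(l,d)$ is carried by points within $\delta_j$ of $d$;
\item[(K2)] if $l\le j$, then $\kappa(l,d)$ is carried by points within $\delta_j$ of $Z_j$.
\end{enumerate}
Finally, put $\pi_l=2^{-l}\sum_{d\in G_l}\kappa(l,d)$ and $\nu=2^q\pi_q+\sum_{l\ge1}16^{-l}\pi_l$, and define
\begin{equation}\label{eq:PQ}
P=\nu+\sum_{i\ge1}w_i\,\kappa(l(i),s_i),\qquad Q=\nu+\sum_{i\ge1}w_i\,\kappa(l(i),t_i).
\end{equation}
These measures are nonatomic and have full support. The distribution function of $\pi_q$ is within $2^{-q}$ of the identity, and $P-2^q\pi_q$ and $Q-2^q\pi_q$ have mass less than $2$. Hence the corresponding warping is within $3\cdot2^{-q}$ of the identity.

\section{Examples: the limits of warping\label{sec:examples}}

Our first example shows that $o$ cannot be replaced by $O$, either in Corollary \ref{cor:holder} or in the condition $a_n(\mu)=o(n^{-1/2})$. For $k\ge1$, let $N_k$ be the largest power of $2$ not exceeding $k$. Put $\theta_k=k^2/N_k$ for even $k$ and $\theta_k=3k^2/N_k$ for odd $k$. Define
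\[
u_k(s)=\sqrt2\cos2\pi(ks+\theta_k),\qquad v_k(s)=\sqrt2\sin2\pi(ks+\theta_k),
\]
and $z_k^\pm=u_{2k}+u_{2k+1}\pm\sqrt2\,v_k$. The orthogonal series
\begin{equation}\label{eq:mu0}
\mu_0(s,t)=\sum_{k\ge1}\frac{z_k^+(s)z_k^-(t)}{2N_k}
\end{equation}
converges in $L^2([0,1]^2)$.

\begin{theorem}\label{thm:counter}
The function $\mu_0$ has a version that is H\"older continuous of order $1/2$ on $[0,1]^2$. For all finite measures $P$ and $Q$ with full support, its singular functions satisfy
\[
\sup_{s,t}\Big|\mu_0(s,t)-\sum_{k,l}c_{kl}\phi_k(s)\psi_l(t)\Big|\ge1
\]
for every finite array of real coefficients $c_{kl}$.
\end{theorem}

So no warping gives uniform convergence, even if the terms are reordered, grouped or damped.

The obstruction is that $\mu_0$ has square zero as an operator, while its integral over the diagonal is not zero. Grothendieck (1955) showed that the existence of such a continuous kernel is equivalent to the existence of a Banach space without the approximation property, and Enflo (1973) constructed such a space. The cancellation between consecutive dyadic levels in (\ref{eq:mu0}) follows Davie (1973), whose random choices lose logarithmic factors. We reach the exponent $1/2$ itself by using quadratic phases and placing all levels on the same interval.

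\begin{corollary}\label{cor:modulus}
Let $\omega$ be continuous and non-decreasing on $[0,1]$, vanishing only at $0$. Consider the functions $\mu$ with $|\mu(s,t)-\mu(s',t')|\le\omega(|s-s'|)+\omega(|t-t'|)$. Each of them has a warping for which a subsequence of $\mu_h^{(p)}$ converges uniformly to $\mu_h$ if and only if $\liminf_{\delta\to0}\omega(\delta)/\sqrt\delta=0$.
\end{corollary}

Sufficiency follows from (\ref{eq:liminf}) and (\ref{eq:jackson}) with $n=\lceil1/\delta\rceil$. If the lower limit is positive, the class contains a nonzero multiple of $\mu_0$, which proves necessity.

The factor $\sqrt n$ in Theorem \ref{thm:main} is also needed at every faster polynomial rate.

\begin{theorem}\label{thm:rate}
For each $\alpha>1/2$ there are a continuous $\mu$ with $a_n(\mu)=O(n^{-\alpha})$ and a constant $c>0$ such that $\|\mu_h-\mu_h^{(p)}\|_\infty\ge c\,p^{1/2-\alpha}$ for all warpings $h$ and all $p\ge1$.
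\end{theorem}

This is optimality over the classes defined by $a_n(\mu)$. We do not claim that the rate in Corollary \ref{cor:holder} is optimal over the smaller H\"older classes.

Lastly, the warping cannot be omitted from Theorems \ref{thm:main} and \ref{thm:mercer}. Write $(f\otimes g)(s,t)=f(s)g(t)$. For each $j\ge1$, choose smooth orthonormal functions $u,v,y$ supported in $(2^{-j},2^{1-j})$, in this order, with
\[
\|v\|_\infty\ge4^j\|u\|_{C^1},\qquad\|y\|_\infty\ge\|v\|_{C^1}.
\]
Put $c=2^{-j}/(\|u\|_{C^1}\|y\|_\infty)$, take $0<\rho\le\|u\|_{C^1}/\|v\|_{C^1}$, and form the block
\[
c\{u\otimes y+v\otimes u+\rho(u\otimes u+v\otimes y)\}
=\sum_\pm c(1\pm\rho)\,\frac{u\pm v}{\sqrt2}\otimes\frac{y\pm u}{\sqrt2}.
\]
Its uniform norm and its Lipschitz constant in $s$ are at most $4\cdot2^{-j}$. So the sum $\mu$ of the blocks is continuous and Lipschitz in $s$. The numbers $\rho$ can be chosen successively so that all the singular values $c(1\pm\rho)$ are distinct. The terms on the right are then terms of the unwarped FSVD of $\mu$, and the one with the plus sign has uniform norm at least $2^j/4$.

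\appendix
\section{Appendix}

Below, $C$ denotes an absolute constant that may change from line to line. We write $M:L^2(Q)\to L^2(P)$ for the integral operator with kernel $\mu$, and $\|\cdot\|_P$ and $\|\cdot\|_Q$ for the two $L^2$ norms. For a vector $x$ in a Hilbert space, $x\otimes x$ is the operator $y\mapsto\langle x,y\rangle x$. For a Hilbert--Schmidt matrix $A$ put
\[
\df(A)=\tr A^*A(I+A^*A)^{-1}.
\]
Both $D(A)$ and $\df(A)$ depend only on the singular values of $A$. If $A-B$ has rank at most $r$, Weyl's inequality gives
\begin{equation}\label{eq:weyl}
\sigma_{r+k}(A)\le\sigma_k(B)\le k^{-1/2}\|B\|_{\rm HS},\qquad\df(A)\le r+\|B\|_{\rm HS}^2.
\end{equation}

\subsection{Proof of Theorem \ref{thm:main}}

We use the notation of Section \ref{sec:weights}.

\begin{lemma}\label{lem:det}
Let $A$ be a Hilbert--Schmidt matrix.
\begin{enumerate}
\item[(a)] Adding a row $x$ increases $D(A)$ by $\log\{1+\langle x,(I+A^*A)^{-1}x\rangle\}$.
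\item[(b)] Let $N\ge\df(A)$ be a positive integer, and let $c_i\ge0$ be numbers such that any $N$ or fewer of them have sum at most $c$. Multiplying row $i$ by $e^{-c_i/2}$, for all $i$, decreases $D(A)$ by at most $c$.
\end{enumerate}
The corresponding statements hold for columns.
\end{lemma}

\noindent\textit{Proof.} Part (a) is the rank-one determinant formula. For (b), let $x_i$ be the rows and put $H_\theta=\sum_ie^{-\theta c_i}x_i\otimes x_i$ for $0\le\theta\le1$. The $c_i$ are bounded, so $H_\theta$ is continuously differentiable in trace norm, and
\[
-\frac d{d\theta}\log\det(I+H_\theta)=\sum_ic_i\rho_i,\qquad
\rho_i=e^{-\theta c_i}\langle x_i,(I+H_\theta)^{-1}x_i\rangle.
\]
Since $e^{-\theta c_i}x_i\otimes x_i\le H_\theta\le H_0$, we have $0\le\rho_i\le1$ and $\sum_i\rho_i=\tr H_\theta(I+H_\theta)^{-1}\le N$. Hence $\sum_ic_i\rho_i\le c$, and integration in $\theta$ gives (b). For columns, transpose. $\blacksquare$

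\begin{lemma}\label{lem:design}
Consider the limit design. Let $j\ge0$, $n=n_j$ and $s\in G_{m_j}$. There are real numbers $(\gamma_i)_{i\ge n}$ with
\begin{equation}\label{eq:gamma}
\sum_{i\ge n}\gamma_i^2/w_i\le Cn^2,\qquad\sum_{i\ge n}|\gamma_i|\le C\sqrt n,
\end{equation}
such that $u_0=\mu(s,\cdot)-\sum_{i\ge n}\gamma_i\mu(s_i,\cdot)$ satisfies
\begin{equation}\label{eq:u0}
\sum_{k\ge1}w_ku_0(t_k)^2\le Cn^2\tau_j^2,\qquad\max_{Z_j}|u_0|\le Cn\zeta_j,\qquad\|u_0\|_\infty\le C\sqrt n\,\varepsilon_j.
\end{equation}
The same holds with the variables exchanged.
\end{lemma}

\noindent\textit{Proof.} First, for every design and every $r\ge0$,
\begin{equation}\label{eq:df}
\df(A_r)\le5n_r,\qquad\df(A_r')\le5n_r.
\end{equation}
Indeed, the columns of $A_r$ with $k<n_r$ and those coming from $\beta_r$ have rank at most $3n_r$. In the other columns write $\mu=L_r+(\mu-L_r)$. The first part has rank at most $n_r$. The second has squared Hilbert--Schmidt norm at most $\tau_r^{-2}\varepsilon_r^2n_r^{-2}=n_r$. Now apply (\ref{eq:weyl}). The argument for $A_r'$ is the same.

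Take a maximizer of $F_J$ with $J\ge j$. Insert $s$ at position $n$ of its first sequence, moving $s_i$ to position $i+1$ for each $i\ge n$. The grids are nested, so the result is a design. Up to reordering, the effect on each $A_r$ is to multiply its rows of index $i\ge n$ by $(w_{i+1}/w_i)^{1/2}$ and then to add one row. The added row comes from $s$ if $r\le j$, and from $s_{n_r-1}$ if $r>j$. The effect on each $A_r'$ is to multiply the columns belonging to $s_i$, $i\ge n$, by the same factors and then to add one column.

The numbers $c_i=\log(w_i/w_{i+1})=\log(1+2/i)$ decrease. So any $N$ of them with $i\ge n$ have sum at most
\[
\log(w_n/w_{n+N})\le2\log(1+N/n).
\]
By Lemma \ref{lem:det}(b) and (\ref{eq:df}), the multiplications decrease $F_J$ by at most
\[
4\sum_{r\ge0}2^{-r}\log(1+5\cdot4^{r-j})\le C_02^{-j},\qquad
C_0=4\sum_{k\in\mathbb Z}2^{-k}\log(1+5\cdot4^k)<\infty.
\]
Adding rows and columns decreases no term of $F_J$. The row $\sqrt{w_n}X_j(s)$ added at level $j$ increases $F_J$ by at least
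\[
2^{-j}\log\{1+w_n\langle X_j(s),(I+A_j^*A_j)^{-1}X_j(s)\rangle\},
\]
where $A_j$ is the original matrix; here we use that the multiplications only decrease $A_j^*A_j$. By maximality, the logarithm is at most $C_0$. As $1/w_n\le2n^2$,
\begin{equation}\label{eq:leverage}
\langle X_j(s),(I+A_j^*A_j)^{-1}X_j(s)\rangle\le Cn^2.
\end{equation}
The left side is continuous in the design, so (\ref{eq:leverage}) holds for the limit design, for all $j$ and all $s\in G_{m_j}$.

For that design let $b=A_j(I+A_j^*A_j)^{-1}X_j(s)$. Then $X_j(s)-A_j^*b=(I+A_j^*A_j)^{-1}X_j(s)$, and the left side of (\ref{eq:leverage}) equals $\|b\|^2+\|X_j(s)-A_j^*b\|^2$. With $\gamma_i=\sqrt{w_i}\,b_i$, this reads
\[
\sum_{i\ge n}\frac{\gamma_i^2}{w_i}+\tau_j^{-2}\sum_{k\ge1}w_ku_0(t_k)^2+\Big\|\beta_j(s)-\sum_{i\ge n}\gamma_i\beta_j(s_i)\Big\|_2^2\le Cn^2.
\]
This gives the first bounds in (\ref{eq:gamma}) and (\ref{eq:u0}). The second bound in (\ref{eq:gamma}) follows from the Cauchy--Schwarz inequality and $\sum_{i\ge n}w_i=1/n$. By (\ref{eq:beta}) we get the second bound in (\ref{eq:u0}), and also
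\[
\Big\|L_j(s,\cdot)-\sum_{i\ge n}\gamma_iL_j(s_i,\cdot)\Big\|_\infty\le Cn\zeta_j.
\]
Therefore $\|u_0\|_\infty\le Cn\zeta_j+\varepsilon_j(1+\sum_i|\gamma_i|)\le C\sqrt n\,\varepsilon_j$. Inserting a point in the second sequence proves the exchanged statement. $\blacksquare$

\begin{lemma}\label{lem:measures}
Let $P$ and $Q$ be given by (\ref{eq:PQ}), and let $j\ge q$ and $n=n_j$.
\begin{enumerate}
\item[(a)] For every $s\in[0,1]$ there is $f\in L^2(P)$ such that $u=\mu(s,\cdot)-M^*f$ satisfies
\[
\|f\|_P\le Cn,\qquad\|u\|_Q\le Cn\tau_j,\qquad\|u\|_\infty\le Cn^2\tau_j.
\]
The same holds with the variables exchanged.
\item[(b)] $\sigma_{14n}(M)\le\tau_j$.
\end{enumerate}
\end{lemma}

\noindent\textit{Proof.} Both measures have mass at most $2^q+2\le3\sqrt n$. Their common part $\nu_j=\sum_{l>j}16^{-l}\pi_l$ has mass at most $n^{-2}$. By (K2), $\nu-\nu_j$ is carried by points within $\delta_j$ of $Z_j$. Recall that $n^2\tau_j=\sqrt n\,\varepsilon_j$.

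(a) Apply Lemma \ref{lem:design} to a point of $G_{m_j}$ within $\delta_j$ of $s$. Write $\kappa_i=\kappa(l(i),s_i)$. For $y\in L^2(P)$,
\[
\Big|\sum_{i\ge n}\gamma_i\int y\,d\kappa_i\Big|\le\Big(\sum_{i\ge n}\frac{\gamma_i^2}{w_i}\Big)^{1/2}\Big(\sum_{i\ge n}w_i\int y^2\,d\kappa_i\Big)^{1/2}\le Cn\|y\|_P.
\]
So $\sum_{i\ge n}\gamma_i\kappa_i$ has a density $f$ with respect to $P$, and $\|f\|_P\le Cn$. For $i\ge n$ we have $l(i)\ge m_j>j$. Hence (K1), (\ref{eq:osc}) and (\ref{eq:gamma}) give
\[
|u(t)-u_0(t')|\le C\sqrt n\,\zeta_j\quad\text{whenever }|t-t'|\le\delta_j.
\]
Taking $t'=t$ proves the bound for $\|u\|_\infty$. By (K1) and (K2), each $\kappa(l(k),t_k)$ is carried by points within $\delta_j$ of $t_k$ or of $Z_j$. Using (\ref{eq:u0}), and treating $\nu_j$ separately, we obtain
\begin{align*}
\|u\|_Q^2&\le2\sum_kw_ku_0(t_k)^2+C\sqrt n\,(n\zeta_j)^2+n^{-2}\|u\|_\infty^2\\
&\le C\big(n^2\tau_j^2+\varepsilon_j^2n^{-3/2}+\varepsilon_j^2n^{-1}\big)\le Cn^2\tau_j^2.
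\end{align*}

(b) Let $S$ be the set of points within $\delta_j$ of $Z_j\cup\{s_i:i<n\}$. For $s\in S$, let $\bar s$ be the leftmost nearest point of that finite set. Define $T$ and $\bar t$ in the same way from $Z_j\cup\{t_i:i<n\}$. By (K1) and (K2), both $P(S^c)$ and $Q(T^c)$ are at most $n^{-1}+n^{-2}\le2/n$. The function
\[
L(s,t)=\begin{cases}\mu(\bar s,t),&s\in S,\\ \mu(s,\bar t),&s\notin S,\ t\in T,\\ L_j(s,t),&s\notin S,\ t\notin T\end{cases}
\]
has rank at most $2n+2n+n=5n$. Also $|\mu-L|\le\varepsilon_j$ on $S^c\times T^c$, and $|\mu-L|\le\zeta_j$ elsewhere. Thus
\[
\|\mu-L\|_{L^2(P\times Q)}\le2\varepsilon_j/n+3\sqrt n\,\zeta_j\le3\varepsilon_j/n.
\]
Now (\ref{eq:weyl}) with $r=5n$ and $k=9n$ gives (b). $\blacksquare$

\bigskip

We can now prove the theorem, working with the FSVD of $\mu$ in $L^2(P\times Q)$. It has infinitely many terms, because $\mu$ is continuous and of infinite rank, and the measures have full support.

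Fix $(s,t)$. For $f\in L^2(P)$ and $g\in L^2(Q)$, put $u=\mu(s,\cdot)-M^*f$ and $v=\mu(\cdot,t)-Mg$. Let $f_k,v_k$ be the coefficients of $f,v$ on $\phi_k$, and let $g_k,u_k$ be those of $g,u$ on $\psi_k$. By (\ref{eq:singular}), $\sigma_k\phi_k(s)=u_k+\sigma_kf_k$ and $\sigma_k\psi_k(t)=v_k+\sigma_kg_k$. Hence
\begin{equation}\label{eq:dk}
d_k(s,t)=\sigma_kf_kg_k+f_kv_k+u_kg_k+u_kv_k/\sigma_k.
\end{equation}
On the other hand,
\[
\mu(s,t)=u(t)+\langle f,\mu(\cdot,t)\rangle_P=u(t)+\langle f,v\rangle_P+\sum_k\sigma_kf_kg_k.
\]
Subtract the first $p$ identities (\ref{eq:dk}). The difference $\langle f,v\rangle_P-\sum_{k\le p}f_kv_k$ is the inner product of orthogonal projections of $f$ and $v$. So the inequalities of Cauchy--Schwarz and Bessel give
\begin{multline}\label{eq:pointwise}
|\mu(s,t)-\mu^{(p)}(s,t)|\le\|u\|_\infty+\|f\|_P\|v\|_P+\|u\|_Q\|g\|_Q\\
+\sigma_{p+1}\|f\|_P\|g\|_Q+\sigma_p^{-1}\|u\|_Q\|v\|_P.
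\end{multline}

Let $p\ge14\cdot4^q$, and let $j_0\ge q$ be the largest integer with $14n_{j_0}\le p$. Then $n_{j_0}>p/56$. By Lemma \ref{lem:measures}(b), there is $j\ge j_0$ with $\tau_{j+1}<\sigma_p\le\tau_j$. Choose $f$ from Lemma \ref{lem:measures}(a) at level $j$, and $g$ from the exchanged statement at level $j+1$. Then
\[
\|f\|_P+\|g\|_Q\le Cn_j,\qquad\|u\|_Q\le Cn_j\tau_j,\qquad\|v\|_P\le Cn_j\tau_{j+1}.
\]
Each of the five terms in (\ref{eq:pointwise}) is therefore at most $Cn_j^2\tau_j$. Since $n_j^2\tau_j=2\sqrt{n_j}\,a_{n_j}(\mu)$, this proves (\ref{eq:uniform}).

For any $j\ge q$, the same choice of $f$ and $g$ in (\ref{eq:dk}) gives
\begin{align*}
\sum_{k:\ \tau_{j+1}<\sigma_k\le\tau_j}|d_k(s,t)|
&\le\tau_j\|f\|_P\|g\|_Q+\|f\|_P\|v\|_P+\|u\|_Q\|g\|_Q+\frac{\|u\|_Q\|v\|_P}{\tau_{j+1}}\\
&\le C\sqrt{n_j}\,a_{n_j}(\mu)\le C\sum_{n_j/4<n\le n_j}\frac{a_n(\mu)}{\sqrt n}.
\end{align*}
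Summing over $j\ge j_0$ proves (\ref{eq:absolute}).

Finally, let $p_j$ be the number of singular values larger than $\tau_j$, so that $p_j\to\infty$. For large $j$, taking both $f$ and $g$ at level $j$ in (\ref{eq:pointwise}) gives $\|\mu-\mu^{(p_j)}\|_\infty\le C\sqrt{n_j}\,a_{n_j}(\mu)$. For $n_j/4<n\le n_j$ we have $\sqrt{n_j}\,a_{n_j}(\mu)\le2\sqrt n\,a_n(\mu)$, and (\ref{eq:liminf}) follows. $\blacksquare$

\subsection{Proof of Theorem \ref{thm:mercer}}

Assume (ii). By the Cauchy--Schwarz inequality, the FSVD converges absolutely and uniformly. Its sum is continuous and equals $\mu_h$ almost everywhere, hence everywhere. The maps $\xi(s)=(\sqrt{\sigma_k}\,\phi_k(h_1^{-1}(s)))_k$ and $\eta(t)=(\sqrt{\sigma_k}\,\psi_k(h_2^{-1}(t)))_k$ are continuous into $\ell^2$, which proves (i).

Assume (i). In this proof the numbers $\tau_j$ and $\delta_j$ are chosen afresh. The range of $\xi$ is compact. So for each $\epsilon>0$ there is an orthogonal projection $\Pi$, of finite rank $N$, with $\sup_s\|\xi(s)-\Pi\xi(s)\|\le\epsilon$. The kernel $\langle(I-\Pi)\xi(s),\eta(t)\rangle$ defines a product of two Hilbert--Schmidt operators. If $P$ and $Q$ have mass $2$, its trace norm is at most $2\epsilon\sup_t\|\eta(t)\|$. By (\ref{eq:weyl}), it follows that
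\begin{equation}\label{eq:tails}
\sum_{k>N}\sigma_k(M)\to0\quad\text{as }N\to\infty,\text{ uniformly over }P,Q\text{ of mass }2.
\end{equation}
Also $\sigma_1(M)\le2\|\mu\|_\infty$ and $\int_0^\infty\log(1+\sigma^2/r^2)\,dr=\pi\sigma$. Hence we can choose $\tau_1>\tau_2>\cdots$ tending to zero such that, for all such $P$ and $Q$,
\[
\int_0^{\tau_j}D(M/r)\,dr=\sum_k\int_0^{\tau_j}\log(1+\sigma_k^2/r^2)\,dr\le8^{-j}.
\]
Define
\[
F=\sum_{j\ge1}4^j\int_0^{\tau_j}D(M/r)\,dr\le1.
\]

Choose $\delta_j\in(0,1)$ so that moving one argument of $\mu$ by at most $\delta_j$ changes its value by at most $(2^{-j-1}\tau_{j+1})^{1/2}$. The interval $I_j(s)=[(1-\delta_j)s,(1-\delta_j)s+\delta_j]$ lies in $[0,1]$ and contains $s$. The probability density
\[
\chi_s=\sum_{j\ge1}2^{-j}\delta_j^{-1}\mathbf 1_{I_j(s)}
\]
depends continuously on $s$ in $L^1$. So the closed convex hull $\mathcal W$ of $\{\chi_s:s\in[0,1]\}$ is compact in $L^1$.

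For $v,w\in\mathcal W$, let $P$ and $Q$ have densities $1+v$ and $1+w$. The singular values of $M$ are those of the kernel $\sqrt{1+v(s)}\,\mu(s,t)\sqrt{1+w(t)}$ with respect to Lebesgue measure, so they are continuous in $(v,w)$. By (\ref{eq:tails}) and the choice of the $\tau_j$, so is $F$. Fix a maximizer $(v,w)$ of $F$ on $\mathcal W^2$. The corresponding warping and its inverse are absolutely continuous, because the densities are integrable and at least $1$.

Fix $s$, write $\mu_x=\mu(x,\cdot)\in L^2(Q)$, and put
\[
H=M^*M=\int\mu_x\otimes\mu_x\,(1+v(x))\,dx,\qquad K=\int\mu_x\otimes\mu_x\,\chi_s(x)\,dx.
\]
Replacing $v$ by $(1-\theta)v+\theta\chi_s$, where $0<\theta\le1$, replaces $H$ by an operator that is at least $(1-\theta)H+\theta K$. Let $\Lambda_r(\theta)=\log\det[I+r^{-2}\{(1-\theta)H+\theta K\}]$. Maximality gives
\[
\sum_j4^j\int_0^{\tau_j}\frac{\Lambda_r(\theta)-\Lambda_r(0)}\theta\,dr\le0.
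\]
The function $\Lambda_r$ is concave and non-negative. So the difference quotients are at least $-\Lambda_r(0)=-D(M/r)$, and they increase to $\tr(r^2I+H)^{-1}(K-H)$ as $\theta\downarrow0$. By monotone convergence and the inequality $x/(1+x)\le\log(1+x)$,
\[
\sum_j4^j\int_0^{\tau_j}\tr(r^2I+H)^{-1}K\,dr\le\sum_j4^j\int_0^{\tau_j}\tr(r^2I+H)^{-1}H\,dr\le F\le1.
\]
By (\ref{eq:singular}),
\[
\tr(r^2I+H)^{-1}K\ge\int\sum_k\frac{\sigma_k^2}{r^2+\sigma_k^2}\,\phi_k(x)^2\chi_s(x)\,dx.
\]
If $\sigma\le\tau_j$, then $\int_0^{\tau_j}\sigma^2/(r^2+\sigma^2)\,dr\ge\sigma/2$. Keeping only the $j$th term of the sum and of $\chi_s$, we see that the average of $\sum_{\sigma_k\le\tau_j}\sigma_k\phi_k^2$ over $I_j(s)$ is at most $2\cdot2^{-j}$. For $x\in I_j(s)$, Bessel's inequality and the choice of $\delta_j$ give
\[
\sum_{\sigma_k>\tau_{j+1}}\sigma_k\{\phi_k(s)-\phi_k(x)\}^2\le\tau_{j+1}^{-1}\|\mu_s-\mu_x\|_Q^2\le2^{-j}.
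\]
Together these two bounds yield
\[
\sum_{\tau_{j+1}<\sigma_k\le\tau_j}\sigma_k\phi_k(s)^2\le6\cdot2^{-j}\quad\text{for all }s\text{ and }j.
\]
Thus $\sum_k\sigma_k\phi_k^2$ converges uniformly. Varying $w$ in place of $v$ gives the same conclusion for the $\psi_k$. This proves (ii). $\blacksquare$

\subsection{Proof of Theorem \ref{thm:counter}}

The functions $u_k,v_k$, $k\ge1$, of Section \ref{sec:examples} are orthonormal in $L^2[0,1]$. For $k\ne l$, the functions $z_k^-$ and $z_l^+$ involve disjoint subsets of this system, and $\langle z_k^-,z_k^+\rangle=1+1-2=0$. So the operator with kernel $\mu_0$ has square zero.

Write
\[
z_k^+\otimes z_k^-=u_{2k}\otimes u_{2k}+u_{2k+1}\otimes u_{2k+1}-2v_k\otimes v_k+R_k,
\]
where $R_k$ collects the six terms that involve two different functions among $v_k,u_{2k},u_{2k+1}$. Since $N_{2k}=N_{2k+1}=2N_k$, regrouping the orthogonal series gives
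\begin{equation}\label{eq:regroup}
\mu_0=-u_1\otimes u_1+\sum_{j\ge0}K_j,\qquad
K_j=2^{-j}\sum_{2^j\le k<2^{j+1}}\big(u_k\otimes u_k-v_k\otimes v_k+\tfrac12R_k\big).
\end{equation}

We claim that $\|K_j\|_\infty\le C2^{-j/2}$. Put $N=2^j$ and fix the parity of $k\in[N,2N)$. With $r=1$ or $r=3$ according to that parity,
\[
\theta_k=\frac{rk^2}N,\qquad\theta_{2k}=\frac{2k^2}N,\qquad\theta_{2k+1}=\frac{6k^2+6k+3/2}N.
\]
Also $u_k(s)u_k(t)-v_k(s)v_k(t)=2\cos2\pi\{k(s+t)+2\theta_k\}$. Therefore $NK_j(s,t)$ is a linear combination, with a bounded number of bounded coefficients, of sums
\[
\sum_k\exp\{2\pi i(bk^2/N+xk)\}
\]
over the $k\in[N,2N)$ of one parity. Here $x$ is real and $|b|$ is one of $2r$, $|r\pm2|$, $|r\pm6|$, $4$ and $8$. In all cases $1\le|b|\le9$.

Van der Corput's second derivative test (Graham and Kolesnik, 1991, Theorem 2.2) gives $|\sum_me^{2\pi i\varphi(m)}|\le C(N\lambda^{1/2}+\lambda^{-1/2})$ for a sum over at most $N$ consecutive integers, when $\varphi$ is real and $|\varphi''|\equiv\lambda>0$. After substituting $k=2m$ or $k=2m+1$, we have $\lambda=8|b|/N$. Each sum is thus at most $C\sqrt N$ in modulus, which proves the claim.

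The function $K_j$ is a trigonometric polynomial of degree less than $2^{j+2}$ in each variable. By Bernstein's inequality, its first partial derivatives are bounded by $C2^{j/2}$. So (\ref{eq:regroup}) converges uniformly, and its sum has modulus of continuity at most
\[
C\sum_{j\ge0}\min(2^{-j/2},\delta2^{j/2})\le C\sqrt\delta.
\]
By orthonormality, $\int_0^1K_j(x,x)\,dx=0$. Hence the continuous version satisfies
\[
\int_0^1\mu_0(x,x)\,dx=-1,\qquad\int_0^1\mu_0(s,x)\mu_0(x,t)\,dx=0\quad\text{for all }s,t.
\]
For any $P$ and $Q$, the second identity, (\ref{eq:singular}) and Fubini's theorem give $\int_0^1\phi_k(x)\psi_l(x)\,dx=0$ for all $k$ and $l$. So $\mu_0-\sum c_{kl}\phi_k\otimes\psi_l$ has integral $-1$ over the diagonal, and its uniform norm is at least $1$. $\blacksquare$

\subsection{Proof of Theorem \ref{thm:rate}}

We use the theorem of Kashin (1977) and Garnaev and Gluskin (1984): for $1\le m\le N$, there is a subspace $V\subset\mathbb R^N$ of codimension at most $m$ such that
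\[
\|y\|_2\le\rho(N,m)\|y\|_1\quad(y\in V),\qquad\rho(N,m)=C\{m^{-1}\log(eN/m)\}^{1/2}.
\]
Such subspaces are a known means of showing that widths depend on the ambient space; see Oikhberg and Ostrovskii (2013).

For $j\ge1$ and $N=2^j$, let $B_j$ be a matrix whose rows form a finite $1/2$-net of the unit sphere of $\mathbb R^N$. Then $\|y\|_2/2\le\|B_jy\|_\infty\le\|y\|_2$. By the Hahn--Banach theorem, each row agrees, as a functional on $V$, with a vector whose entries are at most $\rho(N,m)$ in modulus. The differences lie in $V^\perp$. So $B_j$ is entrywise within $\rho(N,m)$ of a matrix of rank at most $m$.

Choose sufficiently many triangular bumps $b_{j,1},b_{j,2},\dots$ of height $1$, with disjoint supports in $(2^{-j},2^{1-j})$, and define the continuous function
\[
\mu(s,t)=\sum_{j\ge1}2^{j(1/2-\alpha)}\sum_{r,i}B_j(r,i)\,b_{j,r}(s)\,b_{j,i}(t).
\]
Given $J$, keep the blocks with $j\le J$. For $k\ge1$, replace $B_{J+k}$ by an approximation of rank at most $\lfloor2^J/k^2\rfloor$. The entrywise error can be made at most $Ck^{3/2}2^{-J/2}$; if the allowed rank is zero, this holds because $k2^{-J/2}>1$. The total rank is at most $2^{J+2}$, and the uniform error is at most
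\[
C2^{-J\alpha}\sup_{k\ge1}k^{3/2}2^{k(1/2-\alpha)}.
\]
Hence $a_n(\mu)=O(n^{-\alpha})$.

Now take any $P$, $Q$ and $p$, and choose $N=2^j$ with $2p\le N<4p$. By (\ref{eq:singular}), the values of $\phi_k$ at the peaks of the bumps that index the rows of $B_j$ form a vector $B_jy_k$, with $y_k\in\mathbb R^N$. The squared distances of the $N$ coordinate vectors from the span of $y_1,\dots,y_p$ add up to at least $N-p\ge N/2$. So one of them, say the $i$th, is at distance at least $2^{-1/2}$. Taking for $t$ the peak of $b_{j,i}$, we obtain
\[
\|\mu-\mu^{(p)}\|_\infty\ge\frac{N^{1/2-\alpha}}{2\sqrt2}\ge\frac{(4p)^{1/2-\alpha}}{2\sqrt2}.\qquad\blacksquare
\]

\section*{References}

\begin{description}
\item Bohr, H. (1935). \"Uber einen Satz von J. P\'al. \emph{Acta Scientiarum Mathematicarum (Szeged)}, 7, 129--135.

\item Davie, A. M. (1973). The approximation problem for Banach spaces. \emph{Bulletin of the London Mathematical Society}, 5, 261--266.

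\item Enflo, P. (1973). A counterexample to the approximation problem in Banach spaces. \emph{Acta Mathematica}, 130, 309--317.

\item Garnaev, A. Yu., and Gluskin, E. D. (1984). The widths of a Euclidean ball. \emph{Doklady Akademii Nauk SSSR}, 277, 1048--1052.

\item Gervini, D. (2012). The functional singular value decomposition for bivariate stochastic processes. arXiv:1211.7336.

\item Goreinov, S. A., and Tyrtyshnikov, E. E. (2011). Quasioptimality of skeleton approximation of a matrix in the Chebyshev norm. \emph{Doklady Mathematics}, 83, 374--375.

\item Graham, S. W., and Kolesnik, G. (1991). \emph{Van der Corput's Method of Exponential Sums}. Cambridge: Cambridge University Press.

\item Grothendieck, A. (1955). Produits tensoriels topologiques et espaces nucl\'eaires. \emph{Memoirs of the American Mathematical Society}, 16.

\item Hammerstein, A. (1923). \"Uber die Entwicklung des Kernes linearer Integralgleichungen nach Eigenfunktionen. \emph{Sitzungsberichte der Preussischen Akademie der Wissenschaften}, 181--184.

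\item Jeong, S., and Townsend, A. (2024). Extending Mercer's expansion to indefinite and asymmetric kernels. arXiv:2409.16453.

\item Kashin, B. S. (1977). Diameters of some finite-dimensional sets and classes of smooth functions. \emph{Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya}, 41, 334--351.

\item Kiefer, J., and Wolfowitz, J. (1960). The equivalence of two extremum problems. \emph{Canadian Journal of Mathematics}, 12, 363--366.

\item Lee, T., Shraibman, A., and \v{S}palek, R. (2008). A direct product theorem for discrepancy. In \emph{Proceedings of the 23rd IEEE Conference on Computational Complexity}, pp. 71--80.

\item Neumayer, S., and Ullrich, T. (2026). A sharp bound for sampling widths in the uniform norm: kernel $D$-optimal designs and oversampling. arXiv:2609.15556.

\item Oikhberg, T., and Ostrovskii, M. I. (2013). Dependence of Kolmogorov widths on the ambient space. \emph{Journal of Mathematical Physics, Analysis, Geometry}, 9, 25--50.

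\item Osinsky, A. I., and Zamarashkin, N. L. (2018). Pseudo-skeleton approximations with better accuracy estimates. \emph{Linear Algebra and its Applications}, 537, 221--249.

\item P\'al, J. (1914). Sur des transformations de fonctions qui font converger leurs s\'eries de Fourier. \emph{Comptes Rendus de l'Acad\'emie des Sciences}, 158, 101--103.

\item Smithies, F. (1938). The eigen-values and singular values of integral equations. \emph{Proceedings of the London Mathematical Society}, Ser. 2, 43, 255--279.

\item Ullrich, M. (2026). Skeleton approximation in the Chebyshev norm and Hilbert numbers. arXiv:2612.08098.
\end{description}

\end{document}
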